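# Target Accessibility of Multiagent Systems with Analytic Coupling under Directed Weighted Topology

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper, we determine the coupling functions for which the equitable partition criterion of target controllability is exact. Scalar agents of order $m$ interact through positive weights and one real-analytic function $g$ of their relative positions, with $g(0)=0$. The criterion asserts that the attainable target positions have nonempty interior (target accessibility) if and only if all targets are reachable and no cell contains two targets. From consensus states, it holds on every directed weighted graph if and only if $g$ is not linear and, when $m=1$, not of the form $c(e^{\lambda y}-1)$. We also treat all initial states in which the unreachable agents rest at a common position, with the partition adapted to the state. The exceptions are then exactly the solutions of $g'''=\kappa g'$ for $m=1$, and the polynomials of degree at most two for $m\ge2$. Finally, we consider connected, undirected, undamped second-order networks whose coupling is odd and either is periodic or has a confining potential and a nonperiodic derivative. For these, the attainable sets are determined exactly, and the criterion characterizes global target controllability in free time.

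## I. Introduction

A multiagent system is usually steered through a few leaders, and the other agents move only because they are coupled to their neighbors. In vehicle formations, power networks and lattices of oscillators, this coupling saturates, stiffens or is periodic. Nevertheless, most graphical conditions for controllability concern linear coupling.

The leader-follower controllability problem was formulated by Tanner [2]. Equitable partitions give the best known obstruction to it: agents in one cell that start together can never be separated [3], [4]. In linear systems this is not the only obstruction [5].

Target controllability asks that only some of the agents be steered [6], [7]. Ji, Ji, Liu and Lin [1] studied it under directed weighted topology. Their Theorem 1 characterizes it by reachability of the targets together with at most one target per cell, under the hypothesis that all followers at the same distance from the leaders lie in one cell. Their Theorem 3 shows that the order of the agents is irrelevant. The hypothesis on distances is restrictive, and it cannot be dropped. This suggests placing the hypothesis on the coupling instead. *For which coupling functions is the criterion of [1] exact on every graph, and is the order still irrelevant?*

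For nonlinear networks, equitable partitions are known to give invariant synchrony subspaces [8], [9]. The effect of symmetry on controllability was examined numerically in [10]. Accessibility for generic dynamics on a given graph was characterized in [11], and flatness of nonlinear consensus networks was studied in [12]. The closest results are the sufficient conditions for the Lie rank condition in oscillator networks due to Cuneo and Eckmann [13] and to Cuneo, Eckmann, Hairer and Rey-Bellet [14]. They allow different potentials on different edges, but need inequivalent forces or a special topology to tell the neighbors of a node apart. We borrow their strategy of passing control from a node to its neighbors. Here the coupling is fixed, the positive weights are arbitrary, and the conditions are necessary and sufficient.

We answer the question for scalar agents and real-analytic couplings $g$ with $g(0)=0$. The property considered is target accessibility, which coincides with target controllability for linear coupling. Theorems 1–4 show that the criterion fails on some graph precisely in the following cases, where $\lambda$ and $\kappa$ are real constants.

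| Initial states | First order | Order $m\ge2$ |
|---|---|---|
| Consensus states | $g''=\lambda g'$ | $g''=0$ |
| All states with the unreachable agents at rest in consensus | $g'''=\kappa g'$ | $g'''=0$ |

Thus, for $g(y)=\tanh y$ or $g(y)=y+\varepsilon y^3$ with $\varepsilon\ne0$, unreachability and equitable partitions are the only obstructions. For a class of undirected conservative systems, Theorem 5 strengthens accessibility to global controllability.

Section II gives the model and the preliminaries. Section III develops the arguments common to all orders. Sections IV, V and VI treat first-order, high-order and conservative systems, respectively. Examples are given in Section VII, and Section VIII concludes.

## II. Preparatory Knowledge

Let $\mathcal G$ be a directed graph with $n$ nodes and no self-loops. The weight $a_{ij}$ is positive if there is an edge from $j$ to $i$, and zero otherwise. For a node set $D$, write $a_{iD}=\sum_{j\in D}a_{ij}$, and let $1_D$ be its indicator vector. The leader set $\mathcal V_L$ is nonempty, and the target set is $\mathcal V_T$. A node is *reachable* if it is a leader or a directed path leads to it from a leader. The reachable and unreachable nodes form the sets $\mathcal V_R$ and $\mathcal V_U$.

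Throughout, $g:\mathbb R\to\mathbb R$ is real analytic, $g(0)=0$ and $g\not\equiv0$. The agents obey

$$
x_i^{(m)}+\sum_{k=1}^{m-1}d_kx_i^{(k)}=F_i(x)+u_i,\qquad F_i(x)=\sum_ja_{ij}\,g(x_j-x_i). \tag{1}
$$

The inputs are piecewise continuous, $u_i=0$ for followers, and the damping coefficients $d_k$ are arbitrary real numbers. The first-order and high-order models of [1] have $g(y)=y$ and $d_k=0$.

With $\xi_i=(x_i,\dots,x_i^{(m-1)})^T$, system (1) reads $\dot\xi_i=A\xi_i+(F_i+u_i)b$. Here $b$ is the last unit vector, and the first column of $A$ is zero. The full state is $X$, and the drift is $f$. For a vector field $v$ on $\mathbb R^m$, $v^{[i]}$ denotes its copy acting on $\xi_i$. For constant $v$, put $v^{[C]}=\sum_{i\in C}v^{[i]}$. We write $\operatorname{ad}_YY'=[Y,Y']=Y(Y')-Y'(Y)$.

In a *consensus state*, all positions are equal and all other state coordinates vanish. A state is *admissible* if this holds among the unreachable agents, which then never move. If all nodes are reachable, every state is admissible.

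**Definition 1.** System (1) is *target accessible from $X$* if, for all sufficiently small $t_f>0$, the attainable values of $(x_i(t_f))_{i\in\mathcal V_T}$ have nonempty interior.

For linear $g$, these values form an affine subspace, so the definition reduces to target controllability.

In the next two definitions, each leader is required to be a cell by itself. For a partition $\pi$, let $S_\pi\subseteq\mathbb R^n$ be the space of vectors that are constant on its cells.

**Definition 2.** A partition is *equitable* if, for any two distinct cells $C,D$, the number $a_{iD}$ is the same for all $i\in C$. The coarsest equitable partition is denoted by $\pi_0$.

Edges inside a cell are unrestricted, since $g(0)=0$. Such partitions are also called almost equitable [4].

**Definition 3.** A partition $\pi$ is *equitable at* $X=(x,\dot x,\dots,x^{(m-1)})$ if $\dot x,\dots,x^{(m-1)}\in S_\pi$ and $F(x+S_\pi)\subseteq S_\pi$. The coarsest such partition is denoted by $\pi(X)$.

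It exists because the conditions hold for the partition into singletons and are preserved under intersection of the spaces $S_\pi$.

**Definition 4.** The *partition criterion holds at $X$* if, for every target set, target accessibility from $X$ is equivalent to the following condition:

**(C)** Every target is reachable, and every cell of $\pi(X)$ contains at most one target.

We use two standard results.

**Lemma 1** (Nagano, Sussmann, Krener; see [17, Chs. 5 and 8]). Each orbit of a family of analytic vector fields is a connected immersed analytic submanifold. Its tangent spaces are the values of the Lie algebra generated by the family. Each point lies in the closure of the interior, relative to its orbit, of the set attainable from it in forward time.

**Lemma 2** ([19]; see also [17, Ch. 8]). Consider an analytic control-affine system with unconstrained inputs on a connected manifold. Suppose that its Lie algebra spans every tangent space, and that its drift is complete with a dense set of recurrent points. Then any state can be steered to any other in finite time.

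To describe $\pi(X)$, introduce the additive group

$$
\Gamma=\{c\in\mathbb R:\ g'(\cdot+c)=\chi(c)\,g'\text{ for some }\chi(c)>0\}.
$$

It is $\{0\}$ for $\tanh$ and for all nonlinear polynomials. If $g$ is periodic, boundedness of $g'$ and $g$ shows that $\Gamma$ is its group of periods.

**Lemma 3.** Let $C,D$ be disjoint node sets with an edge from $D$ to $C$, and let the position differences of $x$ within $D$ belong to $\Gamma$. Suppose that $F_i(x+y1_D)$ is independent of $i\in C$ for all small $y$. Then every node of $C$ receives an edge from $D$, and the position differences within $C$ belong to $\Gamma$.

*Proof.* Fix $j_0\in D$. For $i\in C$,

$$
\frac{d}{dy}F_i(x+y1_D)=\alpha_i\,g'(x_{j_0}-x_i+y),\qquad \alpha_i=\sum_{j\in D}a_{ij}\,\chi(x_j-x_{j_0}). \tag{2}
$$

Here $\alpha_i\ge0$, with strict inequality exactly when $i$ receives an edge from $D$. These analytic functions of $y$ coincide, and one of them is nonzero. Both conclusions follow. ∎

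**Proposition 1.** Let $X$ be admissible.

1. No cell of $\pi(X)$ meets both $\mathcal V_R$ and $\mathcal V_U$, and position differences within a cell belong to $\Gamma$.
2. If $X$ is a consensus state, then $\pi(X)=\pi_0$.
3. If $\Gamma=\{0\}$, then $\pi(X)$ is the coarsest equitable partition in which the agents of each cell have equal states. For periodic $g$, the same holds with positions taken modulo the least period.

*Proof.* For item 1, apply Lemma 3 from cell to cell along paths starting at the leaders. The cells not met in this way lie in $\mathcal V_U$, where the positions agree.

Now suppose that positions agree within the cells of a partition $\pi$, possibly modulo a period of $g$. For $i\in C$ and $y\in S_\pi$,

$$
F_i(x+y)=\sum_{D\ne C}a_{iD}\,g(x_D+y_D-x_C-y_C).
$$

Since $g$ is not constant, $F(x+S_\pi)\subseteq S_\pi$ if and only if $\pi$ is equitable. Together with item 1, this gives items 2 and 3. ∎

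## III. Clusters of a Multiagent System

Fix an admissible state $X$, and add a time coordinate $\tau$. Let $\mathcal O$ be the orbit through $(0,X)$ of the fields $\partial_\tau+f$ and $b^{[l]}$, $l\in\mathcal V_L$.

A time-independent analytic vector field is called *tangent* if its real and imaginary parts are tangent to $\mathcal O$. Tangent fields are closed under brackets, under $\operatorname{ad}_f$, and under multiplication by analytic functions. Since $\mathcal O$ is analytic and connected, it suffices to check tangency on a nonempty open subset of $\mathcal O$.

For a single agent, let $T$ be the derivative along $A\xi$, and put $b_i=(-A)^ib$. For a function $h$ of the position, define

$$
Y_h^j=\sum_{i=0}^j\binom ji(T^{j-i}h)\,b_i .
$$

Let $\mu_r$ be the first entry of $A^rb$. Then $\mu_r=0$ for $r<m-1$, and $\mu_{m-1}=1$.

**Lemma 4.** The derivative of $T^rh$ along $b_i$ is

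$$
b_i(T^rh)=\begin{cases}0,&i+r<m-1,\\(-1)^ih',&i+r=m-1,\\(-1)^i(r\,Th'+\mu_mh'),&i+r=m.\end{cases} \tag{3}
$$

Moreover, if $\tilde f=\sum_k(A\xi_k+\Phi_kb)^{[k]}$ and the $\Phi_k$ depend only on positions, then

$$
\operatorname{ad}_{\tilde f}^j\sum_k(h_kb)^{[k]}=\sum_k(Y^j_{h_k})^{[k]},\qquad 0\le j\le m-1. \tag{4}
$$

*Proof.* The function $T^rh$ is the $r$th derivative of $h((e^{At}\xi)_1)$ at $t=0$. Hence

$$
b_i(T^rh)=(-1)^i\sum_q\binom rq\mu_{q+i}T^{r-q}h',
$$

which gives (3). When $\Phi=0$, (4) is Leibniz's rule. For $j\le m-2$, the field $Y_h^j$ has no position component, and $b$ annihilates its coefficients. So the right side of (4) commutes with $\sum_k\Phi_kb^{[k]}$ for these $j$, and (4) holds in general. ∎

Since $b_0,\dots,b_{m-1}$ is a basis, (4) has the following consequence for constants $c_k$:

$$
\sum_kc_kb^{[k]}\text{ is tangent}\ \Longrightarrow\ \sum_kc_kv^{[k]}\text{ is tangent for all }v\in\mathbb R^m. \tag{5}
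$$

For a partition $\pi$, put $M_\pi=(x+S_\pi)\times S_\pi^{m-1}$. Let $M(X)$ consist of the points of $M_{\pi(X)}$ at which the unreachable agents have the same states as in $X$.

**Proposition 2.** Condition (C) is necessary for target accessibility from $X$. If $b^{[C]}$ is tangent for every reachable cell $C$ of $\pi(X)$, then $\mathcal O$ is open in $\mathbb R\times M(X)$, and the partition criterion holds at $X$.

*Proof.* By Definition 3, the drift and the input fields are tangent to the affine space $M(X)$. It therefore contains every trajectory from $X$. On this space, unreachable positions and position differences within cells are constant. This proves necessity.

Under the tangency assumption, (5) shows that $\mathcal O$ is open in $\mathbb R\times M(X)$. Let the uncontrolled solution exist on $[0,t_f]$. By Lemma 1, there are points $(\varepsilon,X')$ arbitrarily close to $(0,X)$ such that a neighborhood of $X'$ in $M(X)$ is attainable at time $\varepsilon$. The uncontrolled flow for time $t_f-\varepsilon$ maps a smaller neighborhood onto an open subset of $M(X)$. Under (C), the target positions are independent affine coordinates on $M(X)$, so the system is target accessible. ∎

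Call nodes $i,j$ equivalent if $x_i-x_j$ is constant on $\mathcal O$. The classes are called *clusters*, and they form a partition $\rho$. Differentiating along $\partial_\tau+f$ shows that $\mathcal O\subseteq\mathbb R\times M_\rho$ and that $F$ takes values in $S_\rho$ on $\mathcal O$. It is not yet known that $\rho$ is equitable at $X$.

Choose a node $i(C)$ in each cluster, and use $\xi_C=\xi_{i(C)}$ as coordinates on $M_\rho$. On this space, the superscript $[C]$ refers to the coordinate $\xi_C$, and $\partial_C=\partial/\partial x_C$. Define

$$
\bar F_C=F_{i(C)}|_{M_\rho},\qquad \bar f=\sum_C(A\xi_C+\bar F_Cb)^{[C]}.
$$

Since $\bar f=f$ along $\mathcal O$, tangent fields on $M_\rho$ are closed under $\operatorname{ad}_{\bar f}$. Let $\bar L$ be the Laplacian of the weights $\bar a_{CC'}=a_{i(C)C'}$, $C\ne C'$.

A cluster $D$ is *good* if its nodes are reachable, their position differences belong to $\Gamma$, and $b^{[D]}$ is tangent. Each leader is a good cluster by itself. For a good $D$, we use the following notation.

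- $\mathcal E$ is the set of other clusters that receive an edge from $D$.
- $\mathcal H$ is the space of tuples $h=(h_C)_{C\in\mathcal E}$ of analytic functions of one variable for which $\sum_Ch_C(x_C)b^{[C]}$ is tangent. Operations on tuples are entrywise.
- $V$ is the complex span of the functions $x\mapsto g'(y-x)$, $y\in\mathbb R$.

We say that $D$ *separates* if $b^{[C]}$ is tangent for every $C\in\mathcal E$.

**Lemma 5.** Let $D$ be good.

1. Every principal submatrix of $\bar L$ indexed by a subset of $\mathcal E$ is invertible.
2. There is a tuple $\alpha$ of positive constants such that $\alpha h\in\mathcal H$ for all $h\in V$.
3. If $D$ separates, every cluster in $\mathcal E$ is good.

*Proof.* By (5), $\partial_D$ is tangent, so short translations along it stay in $\mathcal O$. Lemma 3 therefore applies to each $C\in\mathcal E$. This proves item 3. It also gives $\bar a_{CD}>0$, so the matrices in item 1 are strictly diagonally dominant.

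For $k\ge1$, the field $\operatorname{ad}_{\partial_D}^k\bar f=\sum_C(\partial_D^k\bar F_C)b^{[C]}$ is tangent. Subtracting its $D$-component and using (2), we obtain the tangent fields

$$
\sum_{C\in\mathcal E}\alpha_C\,g^{(k)}(x_D-x_C)\,b^{[C]},\qquad \alpha_C>0 .
$$

Fix a point of $\mathcal O$. By analyticity, a linear functional that annihilates these coefficient vectors for all $k\ge1$ also annihilates $(\alpha_Cg'(y-x_C))_C$ for every $y$. This proves item 2. ∎

**Lemma 6.** If every good cluster separates, then $\mathcal O$ is open in $\mathbb R\times M(X)$, and the partition criterion holds at $X$.

*Proof.* By Lemma 5 and induction along paths, every cluster containing a reachable node is good. The set $\mathcal V_U$, if nonempty, is the only other cluster. By (5), $\mathcal O$ is open in the affine subspace of $\mathbb R\times M_\rho$ obtained by fixing the unreachable states.

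By analyticity, $F$ takes values in $S_\rho$ on that whole subspace. Since $F$ is unchanged by a common translation of all positions, $F(x+S_\rho)\subseteq S_\rho$. Thus $\rho$ is equitable at $X$ and refines $\pi(X)$. Conversely, $\mathcal O\subseteq\mathbb R\times M(X)$ implies that $\pi(X)$ refines $\rho$. Hence $\rho=\pi(X)$, and Proposition 2 applies. ∎

An *exponential polynomial* is a solution of a nonzero homogeneous linear differential equation with constant coefficients. All other couplings can be treated at once, by an elimination of the kind used for classical functional equations.

**Proposition 3.** If $g'$ is not an exponential polynomial, every good cluster separates.

*Proof.* Suppose that the functions $y\mapsto g'(y-x_C)$, $C\in\mathcal E$, are linearly independent at some point of $\mathcal O$. They are then independent on an open set. On that set, the fields of Lemma 5(2) span all $b^{[C]}$, $C\in\mathcal E$, so $D$ separates.

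Suppose instead that they are dependent at every point. The differences $x_C-x_{C'}$ are nonconstant analytic functions on $\mathcal O$. Hence there is an analytic arc in $\mathcal O$, with parameter $s$, along which the derivatives $x_C'(s)$ are pairwise distinct. On a subarc where the rank of the functions is maximal, Cramer's rule gives a nontrivial relation

$$
\sum_Cc_C(s)\,g'(y-x_C(s))=0\qquad(y\in\mathbb R)
$$

with analytic coefficients. Discard the coefficients that vanish identically, and fix $s$ at which the remaining $r$ coefficients are nonzero. Differentiating $j$ times in $s$ gives

$$
\sum_CP_{jC}(\partial_y)\,g'(y-x_C)=0,\qquad j=0,\dots,r-1,
$$

where $P_{jC}(\zeta)=c_C(-x_C')^j\zeta^j$ plus terms of lower degree.

The coefficient of $\zeta^{r(r-1)/2}$ in $\det P(\zeta)$ is $\prod_Cc_C$ times a nonzero Vandermonde determinant. Multiplying the equations by the adjugate of $P(\partial_y)$ gives $\det P(\partial_y)\,g'=0$. This contradicts the hypothesis. ∎

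If $g'$ is an exponential polynomial, then $V$ is finite dimensional and translation invariant. It therefore has a basis of the form $x^ke^{\lambda x}$, $0\le k<n_\lambda$. In this case we use the following test.

**Lemma 7.** Let $e\in\{1,2\}$. A good cluster separates in each of these cases:

1. $\mathcal H$ contains $kz^{er}$ for all $r\ge0$, where $z=\alpha e^{\lambda x}$, $\lambda\ne0$, and the entries of $k$ have no zeros.
2. For every real $\gamma$, $\mathcal H$ contains $kz^{er}$ for all $r\ge0$, where $z=\alpha(x-\gamma)$ and the entries of $k$ have no zeros other than $\gamma$.

*Proof.* In case 1, the ratios $z_C^2/z_{C'}^2$ are nonconstant on $\mathcal O$. So the $z_C^2$ are pairwise distinct on a nonempty open set. In case 2, take a point at which the $x_C$ are distinct. For all but finitely many $\gamma$, the $z_C^2$ are distinct and nonzero near that point. In both cases, the vectors $(k_Cz_C^{er})_C$ span $\mathbb C^{\mathcal E}$ by Vandermonde's determinant. ∎

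Quadratic couplings need a different argument. It generates constant vector fields, as in the theory of polynomial systems [20].

**Proposition 4.** If $g$ is a polynomial of degree exactly two, the partition criterion holds at every consensus state, for every $m$.

*Proof.* Let $K$ be the space of $c\in\mathbb R^n$ for which $\sum_ic_ib^{[i]}$ is tangent. It contains the unit vectors of the leaders, and its elements vanish on $\mathcal V_U$. By (5), translations of the positions along vectors of $K$ are tangent. Bracketing $f$ with two such translations shows that $K$ is closed under

$$
(c\circ c')_i=\sum_ja_{ij}(c_j-c_i)(c_j'-c_i').
$$

The vectors $\varphi$ with $\varphi K\subseteq K$, where the product is entrywise, form a unital subalgebra of $\mathbb R^n$. This subalgebra is $S_\sigma$ for some partition $\sigma$. Each leader and each unreachable node is a cell of $\sigma$.

Let $E$ be a cell with $1_E\in K$, and put $\varphi_i=a_{iE}$ outside $E$ and $\varphi_i=0$ on $E$. For $c\in K$,

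$$
\varphi=1_{E^c}(1_E\circ1_E)\in K,\qquad \varphi c=-1_{E^c}\bigl(1_E\circ(1_{E^c}c)\bigr)\in K .
$$

So $\varphi$ is constant on cells, and each cell on which it is positive has its indicator in $K$. By induction, every reachable cell has its indicator in $K$. Finally, $1_{\mathcal V_R}\circ c=(a_{i\mathcal V_U}c_i)_i$, so $a_{i\mathcal V_U}$ is also constant on cells.

Merging the unreachable nodes therefore turns $\sigma$ into an equitable partition, which refines $\pi_0$. Hence $1_C\in K$ for every reachable cell $C$ of $\pi_0$. Propositions 1 and 2 finish the proof. ∎

## IV. Target Accessibility of a First-Order Multiagent System

In this section $m=1$, so $b^{[C]}=\partial_C$. The space $\mathcal H$ is closed under $\{h,k\}=hk'-h'k$.

**Theorem 1.** Let $m=1$. The partition criterion holds for every graph, every leader set and every admissible state if and only if there is no real $\kappa$ with $g'''=\kappa g'$.

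*Proof.* (Necessity). See Example 2.

(Sufficiency). By Lemma 6 and Proposition 3, it remains to show that a good cluster separates when $g'$ is an exponential polynomial.

*Case 1: $V$ contains $e^{\lambda x}$ and $e^{\mu x}$, with $\lambda\mu\ne0$ and $\mu\ne\pm\lambda$.* We may assume $|\mu|\le|\lambda|$. For $z=\alpha e^{\lambda x}$ and $k=\alpha e^{\mu x}$,

$$
\{z,kz^r\}=(\mu+(r-1)\lambda)\,kz^{r+1}.
$$

The factor is nonzero for every $r\ge0$, so Lemma 7 applies.

*Case 2: $V$ contains $e^{\lambda x}$ with $\lambda\ne0$, and also $xe^{\lambda x}$ or $x$.* Put $z=\alpha e^{\lambda x}$. Then $\mathcal H$ contains $xz$ or $\{\alpha x,z\}=\alpha(\lambda x-1)z$. Since $\{z,qz\}=q'z^2$, it contains $\beta z^2$ for a tuple $\beta$ of nonzero constants. Now $\{z,\beta z^r\}=(r-1)\lambda\beta z^{r+1}$, so Lemma 7 applies.

*Case 3: $V$ contains $x^3$.* Then it contains all cubic polynomials. For $z=\alpha(x-\gamma)$ and $k=\alpha(x-\gamma)^3$,

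$$
\{\alpha(x-\gamma)^2,kz^r\}=(r+1)kz^{r+1},
$$

so Lemma 7 applies.

Suppose that none of these cases occurs. Then either $V$ consists of polynomials of degree at most two, or $e^{\lambda x}\in V\subseteq\operatorname{span}\{1,e^{\lambda x},e^{-\lambda x}\}$ for some $\lambda\ne0$. In the second situation $\lambda^2$ is real, because $V$ is closed under conjugation. The hypothesis on $g$ excludes $V\subseteq\operatorname{span}\{1,x\}$ and $V\subseteq\operatorname{span}\{e^{\lambda x},e^{-\lambda x}\}$. Two cases remain, and both need the drift.

We use the following observation. Let $Y,Q$ be entire vector fields such that $\operatorname{ad}_Y^rQ$ is tangent for all $r\ge1$. Let $\phi_s$ be the local complex flow of $Y$, and put

$$
\Psi(s)=(\mathrm d\phi_s(x))^{-1}Q(\phi_s(x))=\sum_{r\ge0}\frac{s^r}{r!}\operatorname{ad}_Y^rQ(x).
$$

Fix a point of $\mathcal O$, and let $\eta$ annihilate the complex tangent vectors there that have zero $\tau$-component. Then $\sum_C\eta_C\Psi_C(s)$ is constant in $s$. To show that $\partial_C$ is tangent, it suffices to deduce $\eta_C=0$ for all such $\eta$ on a nonempty open subset of $\mathcal O$.

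*Case 4: $e^{\lambda x}\in V$, and $g(y)$ is $\beta y$ plus a combination of $1,e^{\lambda y},e^{-\lambda y}$, where $\beta\lambda\ne0$.* Put $z_C=\alpha_Ce^{\lambda x_C}$ for $C\in\mathcal E$, and $z_C=0$ otherwise. Take $Y=\sum_Cz_C\partial_C$ and $Q=\bar f$. With $\sigma_C=1-\lambda sz_C$, the flow is $x_C-\lambda^{-1}\log\sigma_C$, and its derivative in $x_C$ is $1/\sigma_C$. Therefore

$$
\Psi_C(s)=\frac\beta\lambda\,\sigma_C\sum_{C'\in\mathcal E}\bar L_{CC'}\log\sigma_{C'}+\text{a rational function of }s .
$$

On a nonempty open set, the $z_{C'}$, $C'\in\mathcal E$, are distinct and nonzero. The logarithms then have distinct branch points, so they and $1$ are linearly independent over $\mathbb C(s)$. Thus $\sum_C\eta_C\sigma_C\bar L_{CC'}\equiv0$ for each $C'\in\mathcal E$. The coefficient of $s$ gives

$$
\sum_{C\in\mathcal E}\eta_Cz_C\bar L_{CC'}=0\qquad(C'\in\mathcal E).
$$

By Lemma 5(1), $\eta$ vanishes on $\mathcal E$.

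*Case 5: $g$ has degree three.* Now $\alpha,\alpha x,\alpha x^2\in\mathcal H$, and $\{\alpha x,\alpha^rx^2\}=\alpha^{r+1}x^2$. Let $E\subseteq\mathcal E$ be a level set of $\alpha$. Polynomial interpolation in $\alpha$, followed by a bracket with $\alpha$, gives the tangent fields

$$
Y=\sum_{C\in E}x_C^2\partial_C,\qquad N=\sum_{C\in E}x_C\partial_C .
$$

Decompose the polynomial field $\bar f$ into eigenvectors of $\operatorname{ad}_N$. Each component with nonzero eigenvalue is a linear combination of the $\operatorname{ad}_N^r\bar f$, $r\ge1$, and so is tangent. Let $Q$ be the component with eigenvalue $2$, divided by the leading coefficient of $g$. With $o_C=\sum_{C'\notin E}\bar a_{CC'}$,

$$
Q_C=\sum_{C'\in E\setminus\{C\}}\bar a_{CC'}(x_{C'}-x_C)^3-o_Cx_C^3\qquad(C\in E).
$$

For $C\notin E$, $Q_C$ has the form $\sum_{C'\in E}q_{CC'}(x_C)\,x_{C'}^2$.

Since $\alpha\in\mathcal H$, no $x_C$ with $C\in E$ is constant on $\mathcal O$. So these coordinates are distinct and nonzero on a nonempty open set. Put $w_C=1/x_C$ there. The flow of $Y$ is $1/(w_C-s)$, and for $C\in E$,

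$$
\Psi_C(s)=x_C^2\Biggl[\sum_{C'\in E\setminus\{C\}}\frac{\bar a_{CC'}(w_C-w_{C'})^3}{(w_C-s)(w_{C'}-s)^3}+\frac{o_C}{s-w_C}\Biggr].
$$

The term indexed by $C'$ has residue $\bar a_{CC'}$ at $w_C$ and residue $-\bar a_{CC'}$ at $w_{C'}$. Hence the residue of $\Psi_C$ at $w_{C'}$ is $x_C^2\bar L_{CC'}$ for all $C,C'\in E$. For $C\notin E$, $\Psi_C$ is a sum of pure double poles, with zero residues. Consequently,

$$
\sum_{C\in E}\eta_Cx_C^2\bar L_{CC'}=0\qquad(C'\in E).
$$

By Lemma 5(1), $\eta$ vanishes on $E$. This applies to every level set, so the cluster separates. ∎

Theorem 1 excludes the Kuramoto coupling $\sin y$. From consensus, however, the criterion holds for this coupling too.

**Theorem 2.** Let $m=1$. The partition criterion holds for every graph, every leader set and every consensus state if and only if $g$ is neither linear nor of the form $c(e^{\lambda y}-1)$ with real $c,\lambda$.

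*Proof.* (Necessity). See Example 1.

(Sufficiency). By Theorem 1 and Proposition 4, we may assume

$$
g(y)=c_0+c_+e^{\lambda y}+c_-e^{-\lambda y},\qquad \lambda c_+c_-\ne0,
$$

with $\lambda$ real or imaginary. Work on $\mathbb R^n$, and put $z_i=e^{\lambda x_i}$ and $\partial_i=\partial/\partial x_i$. Let $K$ be the space of $\varphi\in\mathbb R^n$ for which both fields $\sum_i\varphi_iz_i^{\pm1}\partial_i$ are tangent.

For $\varphi,\psi\in K$, one bracket shows that $\sum_i\varphi_i\psi_i\partial_i$ is tangent. A second bracket shows that $K$ is closed under triple products. Call $E$ a *block* if $1_E\in K$. Blocks are closed under intersection, difference and union. Each leader is a block, and all nodes of a block are reachable. If $\varphi\in K$ is nonnegative, its positive level sets are blocks, by interpolation with odd powers of $\varphi$.

Let $E$ be a block. The field $N=\sum_{i\in E}\partial_i$ is tangent. Hence so is the component of $f$ on which $\operatorname{ad}_N$ has eigenvalue $\lambda$:

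$$
c_+\sum_{i\notin E}\sum_{j\in E}a_{ij}\frac{z_j}{z_i}\partial_i+c_-\sum_{i\in E}\sum_{j\notin E}a_{ij}\frac{z_i}{z_j}\partial_i . \tag{6}
$$

The second sum commutes with $\sum_{j\in E}z_j\partial_j$. Repeated brackets with this field show that

$$
\sum_{i\notin E}\Bigl(\sum_{j\in E}a_{ij}z_j^r\Bigr)z_i^{-1}\partial_i
$$

is tangent for all $r\ge2$. At any given point, some polynomial divisible by $z^2$ takes the value $1$ at every $z_j$. Hence $\sum_{i\notin E}a_{iE}z_i^{-1}\partial_i$ is tangent. The same argument applies with $-\lambda$ in place of $\lambda$. So the positive level sets of $a_{iE}$ outside $E$ are blocks.

By induction, $\mathcal V_R$ is a block. For $E=\mathcal V_R$, the first sum in (6) vanishes, and the $z_j$ with $j\in\mathcal V_U$ equal one constant on $\mathcal O$. Thus (6) and its counterpart for $-\lambda$ show that the level sets of $a_{i\mathcal V_U}$ in $\mathcal V_R$ are blocks.

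The minimal nonempty blocks, together with $\mathcal V_U$, therefore form an equitable partition, which refines $\pi_0$. So every reachable cell $C$ of $\pi_0$ is a block, and $\sum_{i\in C}\partial_i$ is tangent. Proposition 2 finishes the proof. ∎

## V. Target Accessibility of a High-Order Multiagent System

For $m\ge2$, the space $\mathcal H$ is closed under other products. When $m=2$, the first one below is the symmetric product of mechanical control systems [18].

**Lemma 8.** Let $h,k\in\mathcal H$. If $m$ is even, then $(hk)'\in\mathcal H$. If $m\ge3$ is odd, then $hh'k'+(h'^2-hh'')k\in\mathcal H$.

*Proof.* By (4), the fields $\sum_C(Y^j_{h_C})^{[C]}$ are tangent for $j\le m-1$, and likewise for $k$. Their brackets can be computed one cluster at a time. Formula (3) gives

$$
[Y_k^0,Y_h^{m-1}]=(h'k+(-1)^mhk')\,b ,
$$

which proves the even case.

For odd $m\ge3$, it gives

$$
\begin{aligned}
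Y_h^1(Y_h^{m-1})&=\bigl(h'Th-(m-1)hTh'-\mu_mhh'\bigr)b_0-(m-1)hh'b_1,\\
Y_h^{m-1}(Y_h^1)&=\bigl(-(m-1)h'Th+hTh'+\mu_mhh'\bigr)b_0+hh'b_1 .
\end{aligned}
$$

Since $Th=h'\dot x$, their difference is

$$
Z=[Y_h^1,Y_h^{m-1}]=\bigl(m(h'^2-hh'')\dot x-2\mu_mhh'\bigr)b_0-m\,hh'b_1 .
$$

In $[Z,Y_k^{m-2}]$, the only nonzero derivatives come from $b_1(T^{m-2}k)=-k'$ and $b_{m-2}(\dot x)=-1$. Hence

$$
[Z,Y_k^{m-2}]=m\bigl(hh'k'+(h'^2-hh'')k\bigr)b ,
$$

which proves the odd case. ∎

**Theorem 3.** Let $m\ge2$, with any fixed damping coefficients. The partition criterion holds for every graph, every leader set and every admissible state if and only if $g$ is not a polynomial of degree at most two. In that case, $\mathcal O$ is always open in $\mathbb R\times M(X)$.

*Proof.* (Necessity). See Example 3.

(Sufficiency). By Lemma 6 and Proposition 3, we may assume that $g'$ is an exponential polynomial. Then $V$ contains some $e^{\lambda x}$ with $\lambda\ne0$, or it contains $1,x,x^2$.

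In the first situation, apply Lemma 8 with $h=z=\alpha e^{\lambda x}$ and $k=z^r$. The result is $(r+1)\lambda z^{r+1}$ for even $m$, and $r\lambda^2z^{r+2}$ for odd $m$. Starting from $r=1$, all odd powers of $z$ belong to $\mathcal H$.

In the second situation, put $z=\alpha(x-\gamma)$, and apply Lemma 8 with $h=\alpha(x-\gamma)^2$ and $k=\alpha z^r$. The result is $(r+2)\alpha z^{r+1}$ for even $m$, and $2(r+1)\alpha z^{r+2}$ for odd $m$. Starting from $r=0$, all $\alpha z^{2r}$ belong to $\mathcal H$.

In both situations, Lemma 7 with $e=2$ shows that every good cluster separates. ∎

**Theorem 4.** Let $m\ge2$, with any fixed damping coefficients. The partition criterion holds for every graph, every leader set and every consensus state if and only if $g$ is not linear.

*Proof.* Sufficiency follows from Theorem 3 and Proposition 4. Necessity follows from Example 1. ∎

The next corollary determines how far Theorem 3 of [1] extends.

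**Corollary 1.** Consider undamped agents starting from consensus. Target accessibility is independent of $m$ for all graphs, leader sets and target sets if and only if $g$ is not of the form $c(e^{\lambda y}-1)$ with real $\lambda\ne0$.

*Proof.* For linear $g$, this is [1, Theorem 3]. If $g$ is neither linear nor of the stated form, Theorems 2 and 4 give the same condition for every $m$. For $g=c(e^{\lambda y}-1)$, the order matters in Example 1. ∎

Reachability, which is only necessary in [1, Proposition 1], now becomes sufficient almost everywhere.

**Corollary 2.** Suppose that all nodes are reachable and that $g$ satisfies the condition of Theorem 1 (for $m=1$) or Theorem 3 (for $m\ge2$). Then every target set is accessible from almost every initial state.

*Proof.* For $m\ge2$, distinct velocities force $\pi(X)$ to consist of singletons. For $m=1$, the group $\Gamma$ is closed. It is not $\mathbb R$, since differentiation in $c$ would otherwise give $g''=\lambda g'$. Hence it is countable, and Proposition 1(1) shows that $\pi(X)$ consists of singletons for almost every $X$. ∎

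## VI. Target Controllability of a Conservative System

Consider

$$
\ddot x_i=\sum_ja_{ij}\,g(x_j-x_i)+u_i \tag{7}
$$

on a connected graph with $a_{ij}=a_{ji}$. Let $g$ be odd, put $G(y)=\int_0^yg$, and assume one of the following.

- **(H1)** $g'$ is not periodic (in particular, not constant), and $G(y)\to+\infty$ as $|y|\to\infty$.
- **(H2)** $g$ is periodic, and positions are angles modulo its least period.

Examples are $y+y^3$, $\sinh y$ and $\tanh y$ for (H1), and $\sin y$ for (H2).

**Theorem 5.** Under these assumptions, a state $X$ of (7) can be steered to a state $X'$ in some finite time if and only if $\pi(X')=\pi(X)$. Consequently, with the final time free:

1. The target positions can be steered from every initial state to every value if and only if each cell of $\pi_0$ contains at most one target.
2. The system is completely controllable if and only if all cells of $\pi_0$ are singletons.

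*Proof.* Since $g'$ is even, every $c\in\Gamma$ has $\chi(c)^2=1$ and is a period of $g'$. So $\Gamma=\{0\}$ under (H1), and Proposition 1(3) applies under either assumption.

For an equitable partition $\pi$, let $\Sigma_\pi$ be the closed connected submanifold of states that are constant on its cells. Then $\pi(X)$ is the coarsest equitable $\pi$ with $X\in\Sigma_\pi$.

(Necessity). All system fields are tangent to each $\Sigma_\pi$. By uniqueness of solutions, a trajectory can neither leave nor enter it. So $\pi(X)$ is constant along trajectories.

(Sufficiency). Put $\pi=\pi(X)$ and $\Omega=\{X':\pi(X')=\pi\}$. This set is obtained from $\Sigma_\pi$ by removing the finitely many $\Sigma_{\pi'}$ with $\pi'$ equitable and strictly coarser. Each of them has codimension at least two, because both positions and velocities must agree. Hence $\Omega$ is a connected invariant manifold.

The coupling is not a polynomial of degree at most two. By Theorem 3 and Lemma 1, the Lie algebra of the system spans every tangent space of $\Omega$.

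Under (H1), apply the feedback $u_l=-x_l+\tilde u_l$ at one leader $l$. This does not change the values of the Lie algebra. The new drift conserves

$$
\tfrac12\sum_i\dot x_i^2+\sum_{i<j}a_{ij}G(x_j-x_i)+\tfrac12x_l^2 ,
$$

whose sublevel sets are compact because the graph is connected. Under (H2), omit the feedback and the last term. Then $G$ is periodic, and the sublevel sets are again compact.

On $\Sigma_\pi$, the drift has the form $\dot x_C=v_C$, $\dot v_C=\Phi_C(x)$, so it preserves volume. It is complete, and Poincaré's recurrence theorem shows that its recurrent points are dense. By Lemma 2, any two states of $\Omega$ can be joined.

For item 1, suppose that the targets lie in different cells of $\pi_0$. They then lie in different cells of its refinement $\pi(X)$. Choose $X'\in\Sigma_{\pi(X)}$ with the prescribed target positions and with different velocities in different cells. Then $\pi(X')=\pi(X)$, so $X'$ is attainable. Conversely, two targets in one cell of $\pi_0$ stay together if the system starts from consensus.

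For item 2, $\pi(X)$ always refines $\pi_0$. It equals $\pi_0$ at consensus and consists of singletons when the velocities are distinct. So it is the same for all states exactly when $\pi_0$ consists of singletons. ∎

## VII. Illustrative Examples

In each example, node $0$ is the only leader and all followers are targets.

**Example 1.** Take the undirected graph on $\{0,1,2,3\}$ with $a_{01}=3$, $a_{02}=9$, $a_{03}=6$ and $a_{13}=2$. The weights from the leader are distinct, so $\pi_0$ consists of singletons and (C) holds. For $g(y)=\beta y$,

$$
F_1+F_2-2F_3=-9\beta\,(x_1+x_2-2x_3).
$$

From consensus, $x_1+x_2=2x_3$ therefore holds for every input and every $m$. The criterion fails.

For $g(y)=c(e^{\lambda y}-1)$ and $m=1$, put $z_i=e^{\lambda x_i}$. The followers satisfy $\dot z_i=c\lambda\sum_ja_{ij}(z_j-z_i)$. So $z_1+z_2=2z_3$ from consensus, and the criterion fails again. With the same coupling and $m\ge2$, the targets are accessible by Theorem 4.

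For $g(y)=y+\varepsilon y^3$, system (7) on this graph is completely controllable for every $\varepsilon>0$ by Theorem 5, although it is uncontrollable for $\varepsilon=0$.

**Example 2.** Let $m=1$ and $g'''=\kappa g'$. Four followers each receive a single edge, of unit weight, from the leader. Choose an initial state at which the four numbers $g(x_0-x_i)$ are distinct. Then $\pi(X)$ consists of singletons.

Put $z_i=e^{\sqrt\kappa\,x_i}$ if $\kappa\ne0$, and $z_i=x_i$ if $\kappa=0$. The $z_i$ are distinct solutions of one Riccati equation whose coefficients depend on $x_0(t)$. Hence their cross-ratio

$$
\frac{(z_1-z_3)(z_2-z_4)}{(z_1-z_4)(z_2-z_3)}
$$

is constant for every input, and the criterion fails. For $g=\sin$, this is the Watanabe–Strogatz invariant [15], [16]. By Theorem 3, no such obstruction survives for $g=\sin$ when $m\ge2$.

For any $g$, the first-order followers in this graph can never overtake one another. So accessibility in Theorem 1 cannot be replaced by global controllability.

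**Example 3.** Let $m\ge2$ and $g(y)=\beta y+\gamma y^2$. Take the directed graph with $a_{10}=a_{20}=a_{30}=2$ and $a_{31}=a_{32}=1$. If $x_1=x_3+\delta$ and $x_2=x_3-\delta$, then

$$
F_3=2g(x_0-x_3)+2\gamma\delta^2=\tfrac12(F_1+F_2).
$$

So the subspace $\xi_1+\xi_2=2\xi_3$ is invariant. At a state of this subspace with distinct velocities, $\pi(X)$ consists of singletons, but the targets are not accessible.

## VIII. Conclusion

For scalar agents with a common analytic coupling, the couplings for which the partition criterion decides target accessibility on every positively weighted directed graph have been classified. The classification covers every order, both from consensus and from all admissible states. From consensus, the criterion fails only for linear coupling and for first-order exponential coupling, which is linear in other coordinates. Global controllability has been proved only for the undirected conservative systems of Section VI, and without bounds on time or energy. Global results for directed high-order networks, and the case of vector-valued positions, are left open.
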